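\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\xvec}{{\bf x}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\Maj}{\mathit{Maj}}

\begin{document}

\title{On the Optimal Number of Nodes in a Random Forest
for the Majority Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large $n-2c$ decision trees must be if their
majority vote is to equal the majority function of $n$ Boolean variables,
where $n$ is odd.
Akutsu, Melkman, and Takasu showed that trees of size $O(n^{c+1})$ suffice
for constant $c$.
As a main result, we reduce the exponent from $c+1$ to $\lceil c/2\rceil$ and
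prove a matching lower bound, so that the optimal size is
$\Theta(n^{\lceil c/2\rceil})$.
For $c=1$ and for every even constant $c$, we also determine the leading
constant of the minimum total number of nodes.
For growing $c=o(\sqrt n/\log n)$, we determine the logarithm of the optimal
size up to a factor of $1+o(1)$.
Corresponding bounds are given for the $k$-out-of-$n$ functions.
\end{abstract}

\section{Introduction}

A random forest \cite{breiman01} classifies an input by a vote among several
decision trees.
The cost of storing, evaluating, and interpreting such a classifier depends on
how many trees it has and on how large they are, and a saving in the first
quantity may have to be paid for in the second.
For example, Vidal et al.\ studied how to find a smallest single tree that is
equivalent to a given forest \cite{vidal20}, and Komusiewicz et al.\ showed
that replacing a forest by one tree can require a blow-up exponential in the
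number of trees \cite{komusiewicz23}.

In circuit complexity, related questions have been studied for the majority
function.
Kulikov and Podolskii asked how small the fan-in can be when the majority of
$n$ variables is written as a majority of majorities \cite{kulikov19}.
Amano and Yoshida achieved fan-in $n-2$ \cite{amano18}, and Posobin achieved
$2n/3+4$ with adjustable thresholds \cite{posobin17}.
Hrube\v{s} et al.\ proved a lower bound of $n/2-o(n)$ \cite{hrubes19} by means
of a lemma of Heged\H{u}s \cite{hegedus10}.
These bounds concern fan-in, and they do not determine the size of decision
trees: a gate of linear fan-in may need a tree of exponential size, while a
tree of linear size may depend on all the variables.

For forests, Kumano and Akutsu proved that $T$ trees whose vote is the majority
of $n$ variables have $\Omega((2^n/\sqrt n)^{2/(T+1)})$ nodes \cite{kumano22}.
The work closest to ours is that of Akutsu, Melkman, and Takasu
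\cite{akutsu23}.
Their main theorem states that, for $n=2m-1$ and constant $c$, the majority
function is represented by $T=n-2c$ trees of size $O(n^{c+1})$ each.
They derived it from a representation of the $k$-out-of-$n$ function by $n$
trees of size $O(n^{|k-m|+1})$, and they asked for the gap between the upper
and lower bounds to be narrowed.
Note that the lower bound of \cite{kumano22} is only a constant for
$T\geq n/2$.

We close this gap for every constant $c$.
Writing $h=\lceil c/2\rceil$, we show that the optimal size of the largest tree
is
\[
\Theta(n^{h}).
\]
For instance, $n-4$ trees of linear size suffice, where the earlier bound was
cubic.
We also show that the minimum total number of nodes is $(1/2+o(1))n^2$ for
$c=1$, and $(8+o(1))\binom{m}{h+1}$ for every even constant $c$.
When $c$ grows with $n$, our bounds on the total number of nodes differ by a
factor of $O(c)$ for $c\leq n^{1/7}$, and the optimal size of the largest tree
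is $(n/h)^{(1+o(1))h}$ for all $c=o(\sqrt n/\log n)$.
These statements are collected in Theorem~\ref{thm:main}.
In addition, we show that the optimal tree size in a bag of $n$ trees for the
$k$-out-of-$n$ function is $\Theta(n^{\lceil |k-m|/2\rceil})$ when $|k-m|$ is a
constant.

\section{Preliminaries}

We use the model of \cite{akutsu23}.

\begin{definition}
A \emph{decision tree} is a rooted binary tree in which every internal node
queries one Boolean variable and every leaf is labeled 0 or 1.
Its \emph{size} is its number of nodes.
A \emph{bag} is a list of $2M-1$ decision trees.
Its \emph{vote count} $F(\xvec)$ is the number of its trees that output 1 on
$\xvec$, and the bag \emph{represents} the function that equals 1 exactly when
$F(\xvec)\geq M$.
\end{definition}

\begin{definition}
For $n=2m-1$ and $1\leq c<m$, consider all bags of $n-2c$ trees that represent
the majority function of $n$ variables.
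We denote by $s(n,c)$ the minimum size of the largest tree in such a bag, and
by $S(n,c)$ the minimum total number of nodes.
\end{definition}

A tree with $L$ leaves has $2L-1$ nodes, so we usually count leaves.
We assume without loss of generality that no path queries a variable twice.
The \emph{weight} $|\xvec|$ is the number of 1's in $\xvec$, and the
$k$-out-of-$n$ function $\Maj(k;\xvec)$ equals 1 exactly when $|\xvec|\geq k$.
We write $a_+=\max(a,0)$.
Asymptotic notation refers to $n\to\infty$, and its implied constants depend
only on parameters that are declared to be constants.

The \emph{dual} of a bag is obtained by complementing all the variables and all
the leaf labels.
If a bag represents $\Maj(m+\ell;\xvec)$ on $2m-1$ variables, then its dual
represents $\Maj(m-\ell;\xvec)$.
Fixing the values of some variables prunes the trees, and does not increase the
number of leaves with either label.

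Every real function on $\{0,1\}^n$ is given by a unique multilinear polynomial.
If the function vanishes on all inputs of weight at most $r$, then this
polynomial has no monomial of degree at most $r$, as is seen by evaluating it
at the characteristic vector of a monomial of least degree.
A tree of depth $d$ is the sum of the conjunctions that describe its 1-leaves,
so its polynomial has integer coefficients and degree at most $d$.

\section{Smaller trees for the $k$-out-of-$n$ function}
\label{sec:choose}

The construction of \cite{akutsu23} assigns one tree to each variable, and
moves the threshold from $m$ to $m+\ell$ by letting $\ell$ of the variables
with value 1 vote 0.
We share this task between two halves of the variables that do not look at
each other.
A half may contain too few 1's to do its share, but then the other half is too
small to win the vote alone.

We need one type of subtree.
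For $0\leq a\leq i$, the function $\Maj(a;y_1,\ldots,y_{i-1})$ has a tree with
$\binom ia$ leaves.
Indeed, the function is constant for $a=0$ and for $a=i$, and otherwise we
query one variable and use induction with Pascal's rule.
Hence, for every $a\geq 0$,
\begin{equation}\label{eq:tree}
y_i\land \Maj(a;y_1,\ldots,y_{i-1})
\end{equation}
has a tree with at most $1+\binom ia$ leaves.

Let $n=2m-1$ and $\ell\geq1$.
Divide the variables into a list $A$ of length $m$ and a list $B$ of length
$m-1$.
To the $i$th variable $y_i$ of each list we assign the tree (\ref{eq:tree}) on
that list, with $a=\lceil \ell/2\rceil$ for $A$ and $a=\lfloor \ell/2\rfloor$
for $B$.

\begin{example}
For $n=5$, $A=(x_1,x_2,x_3)$, and $B=(x_4,x_5)$, the trees are as follows.
\begin{center}
\begin{tabular}{|l||l|l|l|l|l|}
\hline
 & $T_1$ & $T_2$ & $T_3$ & $T_4$ & $T_5$\\
\hline\hline
$\ell=1$ & $0$ & $x_2\land x_1$ & $x_3\land(x_1\lor x_2)$ & $x_4$ & $x_5$\\
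\hline
$\ell=2$ & $0$ & $x_2\land x_1$ & $x_3\land(x_1\lor x_2)$ & $0$ & $x_5\land x_4$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{theorem}\label{thm:choose}
Let $n=2m-1$ and $|\ell|<m$.
Then $\Maj(m+\ell;\xvec)$ is represented by a bag of $n$ trees, each with at
most $1+\binom{m}{\lceil|\ell|/2\rceil}$ leaves.
The total number of leaves is at most
\[
n+\binom{m+1}{\lceil|\ell|/2\rceil+1}+\binom{m}{\lfloor|\ell|/2\rfloor+1}.
\]
\end{theorem}
\begin{proof}
For $\ell=0$ take the trees $x_1,\ldots,x_n$.
By duality, it remains to treat $\ell\geq1$.
If $A$ and $B$ contain $u$ and $v$ 1's, respectively, then the vote count of
the bag above is
\[
F=(u-\lceil\ell/2\rceil)_+ + (v-\lfloor\ell/2\rfloor)_+ .
\]
If $u+v\geq m+\ell$, then $F\geq u+v-\ell\geq m$.
Conversely, suppose that $F\geq m$.
Each of the two summands is at most $m-1$, so both are positive.
Therefore $F=u+v-\ell$, and $u+v\geq m+\ell$.
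The bounds on the leaves follow from the bound for (\ref{eq:tree}) and from
$\sum_{i=0}^{r}\binom ia=\binom{r+1}{a+1}$.
\end{proof}

\section{Upper bounds for the majority function with $2m-1-2c$ trees}
\label{sec:upper}

In this section, we give two constructions.
We put $m'=m-c$ and $n'=n-2c=2m'-1$.
The first construction inserts Theorem~\ref{thm:choose} into the prefix
decomposition of \cite{akutsu23}.

\begin{theorem}\label{thm:upper}
Let $1\leq c\leq n/8$ and $h=\lceil c/2\rceil$. Then
\[
s(n,c)=O\left(c\,e^{5\sqrt{c^3/n}}\binom mh\right),\qquad
S(n,c)=O\left(c\,e^{5\sqrt{c^3/n}}\binom m{h+1}\right),
\]
and the leading factor $c$ can be omitted if $c$ is odd.
Moreover, $S(n,1)\leq n^2/2+O(n)$.
\end{theorem}
\begin{proof}
Each of the $n'$ trees first queries $x_1,\ldots,x_{2c}$.
If this prefix has weight $c-\ell$, where $-c\leq\ell\leq c$, then the majority
function equals $\Maj(m'+\ell;x_{2c+1},\ldots,x_n)$.
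The $i$th tree continues as the $i$th tree of the bag that
Theorem~\ref{thm:choose} gives for this function.
The resulting bag represents the majority function.
For $c=1$ it has at most $2\binom m2+O(n)$ leaves, which proves the last claim.

In general, a prefix with $\lceil|\ell|/2\rceil=j$ contributes at most
$2\binom mj$ leaves to each tree, and at most $4\binom m{j+1}$ leaves to the
bag.
Let
\[
\rho=\frac{h+1}{m-h}\leq\frac{16c}{3n}<1 .
\]
Since $\binom m{r-1}\leq\rho\binom mr$ for $1\leq r\leq h+1$, these
contributions are at most $2\rho^{h-j}\binom mh$ and
$4\rho^{h-j}\binom m{h+1}$, respectively.
It remains to sum $\rho^{h-j}$ over the prefixes.

At most $2\binom{2c}i$ prefixes have $|\ell|=c-i$.
If $c$ is odd, they have $h-j=\lceil i/2\rceil$, and the sum is at most
$2(1+\sqrt\rho)^{2c}$.
If $c$ is even, they have $h-j=\lfloor i/2\rfloor$.
Using $\binom{2c}{i+1}\leq 2c\binom{2c}{i}$, the sum is then at most
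\[
2(1+2c)\sum_{i\ \mathrm{even}}\binom{2c}i\rho^{i/2}
\leq 2(1+2c)(1+\sqrt\rho)^{2c}.
\]
Finally, $(1+\sqrt\rho)^{2c}\leq e^{2c\sqrt\rho}\leq e^{5\sqrt{c^3/n}}$.
\end{proof}

The factor $c$ in the even case arises because every tree reads the whole
prefix.
The second construction avoids a common prefix.
It uses one division into halves for discarding 1's, and a transversal division
for discarding 0's.

\begin{theorem}\label{thm:even}
For every even constant $c=2h\geq2$, we have
$S(n,c)\leq 8\binom m{h+1}+O(n^h)$.
\end{theorem}
\begin{proof}
Consider a $2\times2$ array, and call its two rows and two columns
\emph{lines}.
Give each line $h$ \emph{private} variables.
Distribute the other $n'$ variables, called \emph{voters}, as evenly as
possible among the four cells.
Each voter then belongs to one row and one column, and each line has at most
$m'$ voters.
In each cell, call $2h$ voters \emph{inner} and the others \emph{outer}.
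Order each line so that its private variables come first, then its inner
voters, and then its outer voters.

There is one tree for each voter.
The \emph{provisional vote} of a voter $x_i$ is $1-x_i$ if $x_i$ is among the
first $h$ 1's of its row or among the first $h$ 0's of its column, and it is
$x_i$ otherwise.
The \emph{deficit} of a row containing $u$ 1's is $(h-u)_+$, and the deficit of
a column containing $w$ 0's is $(h-w)_+$.

In a row with $u$ 1's and deficit $\sigma$, exactly $u-h+\sigma$ voters have
value 1 and provisional vote 1.
In a column with $v$ private 1's and deficit $\sigma$, exactly
$(h-\sigma)-(h-v)=v-\sigma$ voters have value 0 and provisional vote 1.
Hence the provisional votes sum to
\begin{equation}\label{eq:provisional}
|\xvec|-c+(\mbox{sum of row deficits})-(\mbox{sum of column deficits}).
\end{equation}

Call a row \emph{poor} if its private and inner variables contain fewer than
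$h$ 1's, and call a column poor if they contain fewer than $h$ 0's.
Only poor lines can have a positive deficit.
A row and a column share $2h$ inner voters, so they cannot both be poor.

The final votes equal the provisional ones unless exactly one line is poor.
In that case, let $\sigma$ be its deficit.
If the line is a row, we go through all $8h$ inner voters in a fixed order and
change the first $\sigma$ votes for 1 into votes for 0 (or all of them, if
there are fewer).
If it is a column, we do the same with 0 and 1 exchanged.
Let $F$ be the sum of the final votes.

We show that $F\geq m'$ if and only if $|\xvec|\geq m$.
The construction is symmetric under exchanging 0 with 1 and rows with columns,
so we may assume that no column is poor.
Then $F\geq|\xvec|-c$ by (\ref{eq:provisional}), and the claim is clear if
equality holds.
Suppose that $F>|\xvec|-c$.
Some row has a positive deficit, and all its outer voters vote 0: its 1's are
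among its first $h$ 1's, and no outer voter is among the first $h$ 0's of a
column.
The other row has at most $m'-4h$ outer voters.
For the inner voters there are two cases.
\begin{itemize}
\item If only one row is poor, then its deficit was not fully corrected, so
all inner voters vote 0.
\item If both rows are poor, then all inner voters of value 1 vote 0, and at
most $2h$ inner voters of value 0 vote 1.
\end{itemize}
In both cases $|\xvec|-c<F<m'$, so the bag correctly outputs 0.

Finally, we count the leaves.
Consider an outer voter in position $i$ of its row and position $i'$ of its
column.
Its tree queries the voter, and then tests either whether at least $h$ 1's
precede it in the row or whether at least $h$ 0's precede it in the column.
This takes $\binom ih+\binom{i'}h$ leaves.
A line has at most $m'+h\leq m-1$ variables, so these trees have at most
$4\binom m{h+1}$ leaves in total.
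The tree of an inner voter queries the $12h$ private and inner variables, which
determine the poor lines and all the inner provisional votes.
It then scans at most one line, stopping at the $h$th 1 of a row or the $h$th 0
of a column.
Thus each of these $8h$ trees has $O(n^h)$ leaves.
\end{proof}

\section{Lower bounds on the number of nodes}
\label{sec:lower}

\subsection{Basic idea}

Setting $2c$ variables to 0 turns a bag of $n'$ trees for the majority function
into a bag for the $(m'+c)$-out-of-$n'$ function.
It is therefore enough to study bags of $n$ trees for $\Maj(m+\ell;\xvec)$.

In the bag of Section~\ref{sec:choose}, the vote count equals $|\xvec|-\ell$
whenever $\xvec$ has sufficiently many 1's.
For an arbitrary bag, we know only on which side of $m$ the vote count lies.
The first step is to show that every small bag nevertheless satisfies the same
identity, after a few variables have been set to 0.
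For shallow trees, this follows from congruences modulo many primes.
The congruences come from the lemma of Heged\H{u}s \cite{hegedus10}, which was
applied to majority circuits in \cite{hrubes19}.
Primes were used in a similar spirit for univariate polynomials of small range
in \cite{gathen97,cohen17}.
The passage from small trees to shallow trees is a standard restriction
argument.

The second step is to count leaves.
The vote count is a sum of conjunctions, one for each 1-leaf.
It agrees, on a Hamming ball of radius almost $n/2$ around the all-1 input,
with a linear function that is negative at the all-0 input.
We construct a linear functional that depends only on this ball, is at most 1
on each of the conjunctions, and is large on the linear function.
Such dual certificates are a common tool for nonnegative combinations of
conjunctions; see, e.g., \cite{lee15}.
The radius $n/2$ is what produces the exponent $\lceil\ell/2\rceil$.

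\subsection{Details of the proof}

We begin with a form of Heged\H{u}s's lemma, and include its proof for
completeness.

\begin{lemma}\label{lem:hegedus}
Let $p$ be a prime, and let $Q$ be a polynomial with integer coefficients and
degree at most $t<p$.
If a Boolean input $\uvec$ has at least $p+t$ 0's and $Q$ vanishes on all
Boolean inputs of weight $|\uvec|+p$, then $p$ divides $Q(\uvec)$.
\end{lemma}
\begin{proof}
Choose $p+t$ variables that are 0 in $\uvec$, fix the others as in $\uvec$, and
make $Q$ multilinear.
Its constant term is now $Q(\uvec)$.
Sum $Q$ over all ways of setting exactly $p$ of the chosen variables to 1.
The sum is 0, and a monomial of degree $j$ is counted
\[
\binom{p+t-j}{t}=\frac{(p-j+1)\cdots(p-j+t)}{t!}
\]
times.
Modulo $p$, this number is 1 for $j=0$ and 0 for $1\leq j\leq t$.
\end{proof}

From now on, $n=2m-1$ is larger than a suitable absolute constant.

\begin{lemma}\label{lem:shallow}
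Let $1\leq t\leq n/20$, $k\geq 0.4n$, and $\nu\geq k+t$ be integers.
Suppose that a bag of $n$ trees of depth at most $d\leq t/\sqrt n$ represents
the $k$-out-of-$\nu$ function.
Then $F(\xvec)=|\xvec|-k+m$ for all $\xvec\in\{0,1\}^\nu$.
\end{lemma}
\begin{proof}
Put $V=\lfloor nd/t\rfloor$, so that $V\leq\sqrt n$ and $Vd\leq t$.
On any input the trees make at most $nd$ queries.
Hence, among any $t$ variables, one is queried by at most $V$ trees, and
flipping it changes $F$ by at most $V$.
An input of weight $k$ has at least $t$ 1's, and an input of smaller weight has
at least $t$ 0's.
Therefore
\begin{align}
m\leq F(\xvec)&\leq m+V-1 &&\mbox{if } |\xvec|=k,\label{eq:above}\\
m-V\leq F(\xvec)&\leq m-1 &&\mbox{if } |\xvec|=k-1.\label{eq:below}
\end{align}

Let $G(\xvec)=F(\xvec)-(|\xvec|-k+m)$.
Since $F$ is not constant, we have $d\geq1$, and $G$ has degree at most $d$.
Let $p$ be a prime in $[0.3n,0.35n]$.
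As $n$ is large, we have $t<p$, $3V\leq p$, $m+V\leq2p$, and $k-1-p\geq d$.
We determine the sign of $G$ at two consecutive weights.
\begin{description}
\item[Case $|\uvec|=k-p$:]
By (\ref{eq:above}), Lemma~\ref{lem:hegedus} applies to
$\prod_{v=m}^{m+V-1}(F-v)$.
Thus $F(\uvec)\equiv v \pmod p$ for some $v\in[m,m+V-1]$.
Since $0\leq F(\uvec)<m\leq v<2p$, we have $F(\uvec)=v-p$.
In particular, $G(\uvec)\geq0$ and $F(\uvec)\leq m+V-1-p$.
\item[Case $|\uvec|=k-1-p$:]
In the same way, (\ref{eq:below}) gives $F(\uvec)\equiv v\pmod p$ for some
$v\in[m-V,m-1]$.
Flipping a suitable 0 of $\uvec$ and using the first case, we get
$F(\uvec)\leq m+2V-1-p<v$.
Hence $F(\uvec)\leq v-p\leq m-1-p$, that is, $G(\uvec)\leq0$.
\end{description}

We now use symmetrization \cite{minsky69}.
For an input $\uvec$ and $|\uvec|\leq w\leq\nu$, let $g_{\uvec}(w)$ be the
average of $G$ over the inputs $\xvec\geq\uvec$ of weight $w$.
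This is a polynomial in $w$ of degree at most $d$, because a monomial with $j$
variables outside the support of $\uvec$ has average
$\binom{w-|\uvec|}{j}/\binom{\nu-|\uvec|}{j}$.

By the two cases, $g_{\bf 0}$ has a real root in $[k-1-p,k-p]$ for each of our
primes $p$.
These intervals are disjoint, and by the prime number theorem there are
$\Omega(n/\log n)>d$ of them.
Thus $g_{\bf 0}$ is identically zero.
As $G\geq0$ at weight $k-p$, it follows that $G$ vanishes on every input of
weight $k-p$.
Consequently, for $|\uvec|\leq d$ the polynomial $g_{\uvec}$ has more than $d$
roots, and so $G(\uvec)=g_{\uvec}(|\uvec|)=0$.
Since $G$ has degree at most $d$, it is identically zero.
\end{proof}

Next, fix a bag of $n$ trees that represents $\Maj(m+\ell;x_1,\ldots,x_n)$,
where $\ell\geq1$.
Let $\Lambda$ be its total number of leaves, and $\Lambda_1$ its number of
1-leaves.
We call an integer $t$ \emph{admissible} if
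\begin{equation}\label{eq:admissible}
\ell<t\leq \frac n{20}\qquad\mbox{and}\qquad
\ln\Lambda\leq\frac{t^2}{2n^{3/2}},
\end{equation}
and we then write $N=n-t$ and $R=m-3t$.
Since $\Lambda\geq n$, an admissible $t$ satisfies $t^2\geq2n$.

\begin{proposition}\label{prop:linear}
If $t$ is admissible, then $t$ variables can be set to 0 so that the resulting
bag on $N$ variables has the following properties.
\begin{enumerate}
\item On each path, at most $t$ queries are answered 1.
\item $F(\xvec)=|\xvec|-\ell$ for every $\xvec\in\{0,1\}^N$ with at most $R$
0's.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\delta=(n/t)\ln\Lambda\leq t/(2\sqrt n)$.
Consider at most $\Lambda$ sets, each with more than $\delta$ elements, in a
ground set of size between $t$ and $n$.
A sample of $t$ independent uniform elements misses a given set with
probability less than $e^{-\delta t/n}=1/\Lambda$.
Hence some set of exactly $t$ elements meets all of them.

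Apply this observation to the sets of variables answered 1 on the paths that
have more than $\delta$ such answers, and set the $t$ variables obtained to 0.
Every surviving path has at most $\delta\leq t$ answers 1, which proves the
first property.

Now let $\xvec\in\{0,1\}^N$ have $r\leq R$ 0's, and fix these $r$ variables to
0 as well.
Apply the observation to the sets of free variables answered 0 on the paths that
still have more than $\delta$ such answers, and set the $t$ variables obtained
to 1.
This restriction is consistent with $\xvec$, and the remaining trees have depth
at most $2\delta\leq t/\sqrt n$.
They represent the $k$-out-of-$\nu$ function with $k=m+\ell-t\geq0.4n$ and
$\nu=n-2t-r$, where
\[
\nu-k=m-1-\ell-t-r\geq 2t-1-\ell\geq t .
\]
Lemma~\ref{lem:shallow} gives $F(\xvec)=(|\xvec|-t)-k+m=|\xvec|-\ell$.
\end{proof}

To count the leaves we use the smoothing polynomial
\[
K(z)=U(z)^2\left(\frac{1+z}2\right)^t=\sum_{i=0}^{3t}\kappa_iz^i,
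\qquad\mbox{where } U(z)=\frac{1+z+\cdots+z^{t-1}}t .
\]
The coefficients $\kappa_i$ are nonnegative and sum to 1.
For $1\leq\beta\leq t$,
\[
(1-z)^\beta K(z)=\frac{(1-z^t)U(z)}t\cdot
\left(\frac{1-z^2}2\right)^{\beta-1}\left(\frac{1+z}2\right)^{t-\beta+1}.
\]
The nonzero coefficients of the first factor are $\pm t^{-2}$, and the absolute
values of the coefficients of the remaining product sum to at most 1.
Hence
\begin{equation}\label{eq:kernel}
\mbox{all coefficients of $(1-z)^\beta K(z)$ lie in $[-t^{-2},t^{-2}]$.}
\end{equation}

\begin{lemma}\label{lem:count}
Let $t$ be admissible, and let $q\geq1$ be an integer.
Define
\[
\Psi(j)=N\binom{j+q-1}{q-1}-\ell\binom{j+q}{q}\quad(j\geq0),
\qquad \Psi(j)=0\quad(j<0),
\]
and $H_j=\sum_i\kappa_i\Psi(j-i)$.
Then, for every integer $0\leq r\leq R$,
\begin{equation}\label{eq:count}
\Lambda_1\geq\sum_{j=r}^R(H_j-H_R).
\end{equation}
\end{lemma}
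\begin{proof}
Consider the restricted bag of Proposition~\ref{prop:linear}, and write its
vote count in the variables $y_i=1-x_i$.
A 1-leaf $\lambda$ whose path has $a_\lambda$ answers 0 and $b_\lambda\leq t$
answers 1 contributes a product of $a_\lambda$ factors $y_i$ and $b_\lambda$
factors $1-y_i$.
The multilinear polynomial $F-(N-\ell-\sum_iy_i)$ vanishes on all Boolean
points with $\sum_iy_i\leq R$, so it has no monomial of degree at most $R$.
Substituting $z$ for every $y_i$, we obtain
\[
\sum_\lambda z^{a_\lambda}(1-z)^{b_\lambda}\equiv N(1-z)-\ell
\pmod{z^{R+1}} .
\]
Multiply both sides by the formal power series $K(z)(1-z)^{-q-1}$.
On the right, the coefficient of $z^j$ becomes $H_j$.
Hence, for $j\leq R$, we have $H_j=\sum_\lambda H_j^\lambda$, where
$H_j^\lambda$ is the coefficient of $z^j$ in
\[
z^{a_\lambda}K(z)(1-z)^{b_\lambda-q-1}.
\]
It suffices to show that $\sum_{j=r}^R(H_j^\lambda-H_R^\lambda)\leq1$ for every
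$\lambda$.
\begin{itemize}
\item If $b_\lambda\leq q$, then the $H_j^\lambda$ are partial sums of a
nonnegative sequence.
They are nondecreasing in $j$, so the sum is at most 0.
\item If $b_\lambda=q+1$, then the $H_j^\lambda$ are nonnegative and add up to
1, so the sum is at most 1.
\item If $b_\lambda\geq q+2$, then by (\ref{eq:kernel}) the sum is at most
$2(R+1)/t^2\leq 2n/t^2\leq1$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:lower}
Let a bag of $n=2m-1$ trees represent $\Maj(m+\ell;x_1,\ldots,x_n)$, where
$\ell\geq1$, and let $h=\lceil\ell/2\rceil$.
Suppose that it has $\Lambda$ leaves, of which $\Lambda_1$ are labeled 1.
\begin{enumerate}
\item Let $\ell$ be a constant and $\Lambda\leq n^{h+2}$.
Then $\Lambda_1\geq(2-o(1))\binom m{h+1}$ if $\ell$ is even, and
$\Lambda_1\geq(1-o(1))\binom m2$ if $\ell=1$.
\item If $\ell\leq2n^{1/7}$, then $\Lambda=\Omega\bigl(\binom m{h+1}\bigr)$.
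\item If $\ell\to\infty$ and $\ell=o(\sqrt n/\log n)$, then
$\ln\Lambda\geq(1-o(1))\,h\ln(n/h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, $t=\lceil n^{4/5}\rceil$ is admissible.
Take $q=h$ and $r=0$, and put $\psi(u)=(2hu^{h-1}-\ell u^h)/h!$.
Since $N=(2-o(1))m$, we have $\Psi(j)=m^h(\psi(j/m)+o(1))$ uniformly for
$0\leq j\leq m$.
Since $t=o(m)$, the same estimate holds for $H_j$ when $3t\leq j\leq R$, while
$H_j=O(m^h)$ for $j<3t$.
Thus (\ref{eq:count}) gives
\[
\Lambda_1\geq m^{h+1}\left(\int_0^1\psi(u)\,du-\psi(1)-o(1)\right).
\]
The quantity $\int_0^1\psi(u)\,du-\psi(1)$ equals $2/(h+1)!$ for $\ell=2h$, and
$1/2$ for $\ell=1$.
This proves the first claim.

For the other claims, suppose that $t$ is admissible and that
\begin{equation}\label{eq:q}
2(q-1)\leq\left(\ell-\frac12\right)\left(1-\frac{7t}m\right).
\end{equation}
For $j\geq m-7t$, Pascal's rule and $N\leq2m$ yield
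\[
\Psi(j-1)-\Psi(j)=\binom{j+q-1}{q-1}\left(\ell-\frac{N(q-1)}{j+q-1}\right)
\geq\frac12\binom{m-7t}{q-1}.
\]
The same lower bound holds for $H_{j-1}-H_j$ when $R-t<j\leq R$, because this
difference is an average of differences of the above form.
Taking $r=R-t$ in (\ref{eq:count}), we get
\begin{equation}\label{eq:general}
\Lambda\geq\frac{t^2}4\binom{m-7t}{q-1}.
\end{equation}

For the second claim, take $t=\lfloor m/(14\ell)\rfloor$ and $q=h$.
Then $\ell<t\leq n/20$, and (\ref{eq:q}) holds because $2(h-1)\leq\ell-1$.
If $t$ is not admissible, then $\ln\Lambda=\Omega(n^{3/14})$ by
(\ref{eq:admissible}), which exceeds $\ln\binom m{h+1}=O(n^{1/7}\log n)$.
Otherwise (\ref{eq:general}) applies, and the claim follows from
$t=\Omega(m/h)$ and
\[
\binom{m-7t}{h-1}\geq\left(1-\frac{7t(h-1)}{m-h}\right)\binom m{h-1}
\geq\frac12\binom m{h-1}\geq\frac{h^2}{2m^2}\binom m{h+1}.
\]

For the third claim, fix a constant $0<\epsilon\leq1/20$.
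Take $t=\lfloor\epsilon m\rfloor$ and
$q=1+\lfloor(\ell-\frac12)(1-7\epsilon)/2\rfloor$, so that
$\ell<t\leq n/20$ and (\ref{eq:q}) holds.
If $t$ is not admissible, then $\ln\Lambda=\Omega(\sqrt n)$, which exceeds
$h\ln n$.
Otherwise (\ref{eq:general}) gives
\[
\ln\Lambda\geq(q-1)\ln\frac{m-7t}{q-1}=(1-7\epsilon-o(1))\,h\ln(n/h).
\]
Since $\epsilon$ can be arbitrarily small, the claim follows.
\end{proof}

By the second claim and duality, the tree size $O(n^{\lceil|\ell|/2\rceil})$ in
Theorem~\ref{thm:choose} is optimal for every constant $\ell$.
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n=2m-1$, $c\geq1$, and $h=\lceil c/2\rceil$.
\begin{enumerate}
\item For every constant $c$, $s(n,c)=\Theta(n^h)$ and
$S(n,c)=\Theta(n^{h+1})$.
\item $S(n,1)=(1/2+o(1))n^2$, and $S(n,c)=(8+o(1))\binom m{h+1}$ for every even
constant $c$.
\item For $c\leq n^{1/7}$, $S(n,c)=\Omega\bigl(\binom m{h+1}\bigr)$ and
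$S(n,c)=O\bigl(c\binom m{h+1}\bigr)$.
For odd $c$ in this range, $S(n,c)=\Theta\bigl(\binom m{h+1}\bigr)$.
\item For $c=o(\sqrt n/\log n)$, $s(n,c)=(n/h)^{(1+o(1))h}$.
\end{enumerate}
\end{theorem}
\begin{proof}
All the upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:even}.

For the lower bounds, take a bag of $n'=n-2c$ trees for the majority function,
and set $2c$ variables to 0.
The result represents $\Maj(m'+c;\xvec)$ on $n'=2m'-1$ variables, so
Theorem~\ref{thm:lower} applies to it with $\ell=c$.
For $c\leq n^{1/7}$ we have $c\leq 2(n')^{1/7}$ and
$\binom{m'}{h+1}=(1-o(1))\binom m{h+1}$, so the second claim of that theorem
gives item~3.
Since $s(n,c)\geq S(n,c)/n$, it also gives
$s(n,c)=\Omega\bigl(\binom mh/h\bigr)$.
This proves item~1, and item~4 for $c\leq n^{1/7}$.
For $c>n^{1/7}$, item~4 follows from the third claim, because then
$\ln n=o(h)$.

For item~2, take a bag with $S(n,c)=O(n^{h+1})$ nodes.
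The first claim of Theorem~\ref{thm:lower} bounds the number of its 1-leaves.
The dual bag also represents the majority function, so the same bound holds for
the 0-leaves.
Hence the bag has at least $(4-o(1))\binom m{h+1}$ leaves if $c$ is even, and
at least $(2-o(1))\binom m2$ leaves if $c=1$.
The number of nodes is twice the number of leaves minus $n'$.
\end{proof}

\section{Concluding remarks}

In this paper, we determined the cost of removing $2c$ trees from the natural
bag for the majority function.
For constant $c$, the exponent of the optimal tree size increases by one for
every four trees removed.
For $c=1$ and for even $c$, our constructions are optimal up to lower-order
terms in the total number of nodes.
The leading constant for odd $c\geq3$ remains open.

Theorem~\ref{thm:upper} gives $s(n,c)=2^{O(c\log(n/c))}$ for all $c\leq n/8$,
but we have matched this bound only for $c=o(\sqrt n/\log n)$.
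The limitation comes from Lemma~\ref{lem:shallow}, which requires depth
$O(\sqrt n)$.
Whether the upper bound remains tight for larger $c$ is also left as an open
problem.

\end{document}
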